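# Double-Slicing Continuous Meta-Measures up to the Sharp Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-sliced Wasserstein (DSW) distance is a fast surrogate for the Wasserstein over Wasserstein (WoW) distance between laws of random measures, or *meta-measures*. Piening and Beinert proved that DSW separates empirical meta-measures. They also proved that it has the same convergent sequences as WoW if the domain is compact and the numbers of clouds and points are fixed. We extend both statements to continuous targets and arbitrary competitors.

Consider any piecewise smooth generator of $n$-point clouds in $\mathbb R^d$ with latent dimension $k<n$. For almost every last layer and every latent law, DSW separates the generated meta-measure from all other meta-measures. Moreover, WoW convergence to it is equivalent to DSW convergence together with convergence of second moments. For ReLU generators, we prove Hölder stability uniformly in the latent law. The bound $k<n$ is sharp: for $d\ge2$ and $2^{d-1}\mid n$, separation fails at $k=n$ on an open set of last layers. Without genericity, the separation and convergence statements hold on all sets of moment determinate measures of zero length, and they can fail on a closed curve.

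## 1 Introduction

Optimal transport lifts the metric of a Polish space to its probability measures (Villani, 2009). Lifting twice gives the Wasserstein over Wasserstein (WoW) distance, which compares distributions of point clouds or labelled datasets (Bonet et al., 2025). Since each entry of its cost matrix is itself a transport problem, sliced surrogates have been developed, for instance through moment projections (Nguyen et al., 2025).

The double-sliced Wasserstein (DSW) distance of Piening & Beinert (2025) projects every inner measure onto a line and tests the resulting quantile function against a random function. Their main theorem has two parts. First, DSW is a metric on empirical measures over empirical measures. Second, DSW and WoW convergence agree for $N$ clouds of $n$ points in a compact set, with $N$ and $n$ fixed. They remark that the first part extends to finitely many inner measures satisfying Carleman's condition, and they expect it to hold for all meta-measures over a compact set.

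Kornhardt et al. (2026) apply DSW to language models and bound its sample complexity. Their definiteness statement again concerns empirical distributions. Akbari et al. (2026) obtain a metric on all meta-measures over a compact space, but for a different slicing. These results do not say whether the population DSW distance identifies a continuous model.

The difficulty is that DSW only sees the law of one projection at a time, and never the joint law of two. Embedding theorems (Sauer et al., 1991; Barański et al., 2020) show that a typical linear map is injective, or almost surely injective, on a low-dimensional model. However, this does not exclude a competitor that lives outside the model and imitates a different model element in each direction.

In this paper, we exclude such competitors. Following Bendory et al. (2024), who study signal recovery from second moments, we only ask the last layer of the generator to be generic. Our contributions are the following:

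- We introduce *thin* meta-measures and extend both parts of the theorem of Piening and Beinert to a thin target and arbitrary competitors (Theorem 4.1).
- We prove that typical generators of $n$-point clouds with latent dimension $k<n$ only produce thin meta-measures. We also give two criteria that need no genericity and cover all empirical meta-measures (Theorem 4.2).
- For ReLU generators, we bound WoW by a power of DSW, independently of the latent law and hence of the number of clouds (Theorem 4.3).
- We show that the dimension bounds are sharp. In particular, for $d\ge2$, DSW is not a metric on all meta-measures over a ball (Section 5).

## 2 Wasserstein Distances

For a complete separable metric space $\mathcal Y$, let $\mathcal P_p(\mathcal Y)$ be the set of Borel probability measures with finite $p$th moment. We write $\mathrm W$ for the 2-Wasserstein distance and $\mathrm W_1$ for the 1-Wasserstein distance. A *meta-measure* is an element of
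$$\mathbb M:=\mathcal P_2(\mathcal P_2(\mathbb R^d)).$$
On $\mathbb M$, and likewise on $\mathcal P_2(\mathcal P_2(\mathbb R))$, the Wasserstein distances of order two and one with ground metric $\mathrm W$ are denoted by $\mathbf W$ and $\mathbf W_1$. The former is the WoW distance. Second moments are written as
$$M(\mu):=\int\|x\|^2\,\mathrm d\mu(x),\qquad \mathbf M(\boldsymbol\mu):=\int M(\mu)\,\mathrm d\boldsymbol\mu(\mu).$$

A matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$ represents the *point cloud* $e(X):=\frac1n\sum_i\delta_{x_i}$. These clouds form the set $\mathcal P_{\mathrm e}^n(\mathbb R^d)$. With the Frobenius norm and $P$ ranging over permutation matrices,
$$\mathrm W(e(X),e(Y))=n^{-1/2}\min_P\|PX-Y\|.\tag{1}$$

On the real line, the map $\mu\mapsto Q_\mu$ to the quantile function embeds $\mathcal P_2(\mathbb R)$ isometrically into $L_2:=L_2([0,1])$. It sends $\mathcal P_{\mathrm e}^n(\mathbb R)$ into the $n$-dimensional space $\mathcal S_n$ of step functions on the uniform partition.

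## 3 Sliced Wasserstein Distances

Let $\sigma$ be the uniform probability on $\mathbb S^{d-1}$. For $\theta\in\mathbb S^{d-1}$, set $\pi_\theta(x):=\langle\theta,x\rangle$ and $\boldsymbol\pi_\theta\mu:=\pi_{\theta,\sharp}\mu$. Then $\boldsymbol\pi_\theta e(X)=e(X\theta)$ and
$$\mathrm W(\boldsymbol\pi_\theta\mu,\boldsymbol\pi_{\theta'}\nu)\le \mathrm W(\mu,\nu)+\|\theta-\theta'\|\,M(\mu)^{1/2}.\tag{2}$$
We call $\boldsymbol\mu^\theta:=\boldsymbol\pi_{\theta,\sharp}\boldsymbol\mu$ a *slice* of $\boldsymbol\mu\in\mathbb M$.

Throughout, $\xi\in\mathcal P_2(L_2)$ is *positive*, meaning that it has full support. With $F_{\theta,g}(\mu):=\langle Q_{\boldsymbol\pi_\theta\mu},g\rangle$, the distances of Piening & Beinert (2025) are given by
$$\begin{aligned}
\mathbf{SQW}^2(\boldsymbol\mu^\theta,\boldsymbol\nu^\theta)&=\int \mathrm W^2(F_{\theta,g,\sharp}\boldsymbol\mu,F_{\theta,g,\sharp}\boldsymbol\nu)\,\mathrm d\xi(g),\\
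\mathbf{SW}^2(\boldsymbol\mu,\boldsymbol\nu)&=\int\mathbf W^2(\boldsymbol\mu^\theta,\boldsymbol\nu^\theta)\,\mathrm d\sigma(\theta),\\
\mathbf{DSW}^2(\boldsymbol\mu,\boldsymbol\nu)&=\int\mathbf{SQW}^2(\boldsymbol\mu^\theta,\boldsymbol\nu^\theta)\,\mathrm d\sigma(\theta).
\end{aligned}$$
The last two are pseudo-metrics on $\mathbb M$. We use two facts from their paper (§3.2 and Prop. B.3). First, $\mathbf{SQW}$ is a metric on $\mathcal P_2(\mathcal P_2(\mathbb R))$, so that
$$\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)=0\iff\boldsymbol\mu^\theta=\boldsymbol\nu^\theta\ \text{ for almost every }\theta.\tag{3}$$
Second,
$$M(\xi)^{-1/2}\,\mathbf{DSW}\le\mathbf{SW}\le\mathbf W.\tag{4}$$

## 4 Double-Slicing Continuous Meta-Measures

### 4.1 Thin Meta-Measures

For $K\subset\mathcal P_2(\mathbb R^d)$ and $\nu\in\mathcal P_2(\mathbb R^d)$, consider the directions in which $\nu$ can be mistaken for another measure from $K$:
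$$T(\nu,K):=\bigl\{\theta\in\mathbb S^{d-1}\bigm|\boldsymbol\pi_\theta\nu=\boldsymbol\pi_\theta\mu\text{ for some }\mu\in K\setminus\{\nu\}\bigr\}.$$
We call $K$ *thin* if $T(\nu,K)$ is $\sigma$-null for every $\nu\in\mathcal P_2(\mathbb R^d)$. This is modelled on planar sets that are invisible from a point (Marstrand, 1954). Subsets and countable unions of thin sets are thin. A meta-measure is *thin* if it gives mass one to a thin Borel set.

**Theorem 4.1.** *Let $\xi$ be positive, and let $\boldsymbol\mu\in\mathbb M$ be thin.*

1. *For every $\boldsymbol\nu\in\mathbb M$, we have $\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)=0$ if and only if $\boldsymbol\mu=\boldsymbol\nu$.*
2. *For every sequence $\boldsymbol\mu_j\in\mathbb M$,*
$$\mathbf W(\boldsymbol\mu_j,\boldsymbol\mu)\to0\iff\mathbf{SW}(\boldsymbol\mu_j,\boldsymbol\mu)\to0\iff\begin{cases}\mathbf{DSW}(\boldsymbol\mu_j,\boldsymbol\mu)\to0\ \text{ and}\\ \mathbf M(\boldsymbol\mu_j)\to\mathbf M(\boldsymbol\mu).\end{cases}$$
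3. *The moment condition can be omitted if all $\boldsymbol\mu_j$ lie in $\mathcal P(\mathcal P(\mathcal X))$ for one compact $\mathcal X\subset\mathbb R^d$, or if they all lie in $\mathcal P_2(\mathcal P_{\mathrm e}^n(\mathbb R^d))$ for one $n$.*

The proof in Appendix B rests on a formula that recovers the mass of a compact thin set from the slices.

### 4.2 Point Cloud Generators

Our main task is to find large thin sets. We call a Borel map $\Phi\colon\mathbb R^k\to\mathbb R^m$ *piecewise smooth* if its graph is covered by the graphs of countably many $C^\infty$ maps $\Phi_i\colon U_i\to\mathbb R^m$ with $U_i\subset\mathbb R^k$ open. We call it *piecewise affine* if finitely many affine maps suffice. Networks built from affine layers, smooth activations, softmax, ReLU and max-pooling are piecewise smooth. ReLU networks are piecewise affine.

Let $\mathcal L$ be the space of linear maps $\mathbb R^m\to\mathbb R^{n\times d}$, equipped with Lebesgue measure. For $A\in\mathcal L$ and $B\in\mathbb R^{n\times d}$, we define the *generator*
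$$G_{A,B}\colon\mathbb R^k\to\mathcal P_{\mathrm e}^n(\mathbb R^d),\qquad z\mapsto e(A\Phi(z)+B).$$

A probability measure is *moment determinate* if all its moments are finite and no other probability measure has the same mixed moments. This holds for compact support and, more generally, under Carleman's condition. By $\mathcal H^1$ we denote one-dimensional Hausdorff measure, taken with respect to $\mathrm W$ on $\mathcal P_2(\mathbb R^d)$.

**Theorem 4.2.**

1. *Let $\Phi$ be piecewise smooth and $k<n$. For almost every $A\in\mathcal L$ and every $B$, the range of $G_{A,B}$ lies in a thin Borel set. Hence Theorem 4.1 applies to $\boldsymbol\mu=G_{A,B,\sharp}\lambda$ for every latent law $\lambda$ with $\mathbf M(\boldsymbol\mu)<\infty$.*
2. *Every set $K$ of moment determinate measures with $\mathcal H^1(K)=0$ is thin.*
3. *For every countable $D\subset\mathbb R^d$, the set $\{\mu\in\mathcal P_2(\mathbb R^d)\mid\mu(D)=1\}$ is thin.*

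The exceptional set of last layers depends on neither $\lambda$ nor the competitor. Part 2 covers all Borel families of compactly supported measures of Hausdorff dimension below one. Part 3 covers arbitrary laws of histograms on a fixed grid.

Empirical meta-measures are thin by either of the last two parts. Thus Theorems 4.1 and 4.2 contain Theorem 4.1 of Piening & Beinert (2025). They also show that its convergence statement needs neither a fixed $N$ nor a Gaussian $\xi$, and only one of the two assumptions of compactness and fixed $n$.

The proof is given in Appendix A. For part 1, suppose that one cloud imitates $nd+1$ different model clouds, each in its own direction. If this persisted to first order under all perturbations of $A$, a diagonal matrix with distinct entries would have an invariant subspace that is not a coordinate subspace. This is impossible, and Sard's theorem then confines $A$ to a null set.

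For ReLU networks, the result becomes quantitative.

**Theorem 4.3.** *Let $\Phi$ be piecewise affine and $k<n$. For almost every $A$ and every $B$, there is $C<\infty$ such that*
$$\mathbf W_1(\boldsymbol\mu,\boldsymbol\nu)\le C\,\mathbf{SW}(\boldsymbol\mu,\boldsymbol\nu)$$
*for all $\boldsymbol\mu=G_{A,B,\sharp}\lambda\in\mathbb M$ and all $\boldsymbol\nu\in\mathcal P_2(\mathcal P_{\mathrm e}^n(\mathbb R^d))$. If, in addition, $\xi$ is a positive Gaussian and $\boldsymbol\mu,\boldsymbol\nu\in\mathcal P(\mathcal P(\mathcal X))$ with $\mathcal X$ compact, then*
$$\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\le C'\,\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)^{1/(2n+2)},$$
*where $C'$ depends only on the generator, $\mathcal X$ and $\xi$.*

The proof in Appendix B.3 decomposes a Kantorovich potential into functions of single projections. We do not claim that the last exponent is optimal.

## 5 Counterexamples

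We now examine the assumptions of Section 4. For $d=1$, every set is thin, so let $d\ge2$.

### 5.1 Latent Dimension

**Proposition 5.1.** *Let $2^{d-1}$ divide $n$, let $k=m=n$, and let $\Phi$ be the identity. There is a nonempty open set of $A\in\mathcal L$ such that, for every $B$, the meta-measure $\boldsymbol\mu=G_{A,B,\sharp}\mathcal N(0,I_n)$ has DSW distance zero from a meta-measure singular to it.*

*Proof.* Write the columns of $Az$ as $A_1z,\dots,A_dz$ with $A_i\in\mathbb R^{n\times n}$. Let $\Sigma$ be the symmetric $nd\times nd$ matrix with blocks
$$\Sigma_{ij}=\tfrac12(A_iA_j^\top+A_jA_i^\top).$$
Positive definiteness of $\Sigma$ is an open condition on $A$. It holds, with $\Sigma=I$, if the $A_i$ are symmetric, pairwise anticommuting involutions.

Such matrices are classical (Radon, 1922). Start from the $1\times1$ matrix $1$, and pass from $E_1,\dots,E_s$ to the $s+1$ matrices $\operatorname{diag}(E_i,-E_i)$ and $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. This gives $d$ matrices of size $2^{d-1}$, and block diagonal copies give size $n$.

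For $\Sigma$ positive definite, let $Y$ be a centered Gaussian matrix whose stacked columns have covariance $\Sigma$, and let $z\sim\mathcal N(0,I_n)$. Both $Y\theta$ and $(Az)\theta$ are centered Gaussians with covariance $\sum_{i,j}\theta_i\theta_j\Sigma_{ij}$. Hence the law of $e(Y+B)$ has the same slices as $\boldsymbol\mu$. Since $Y$ has a density and $n<nd$, the matrix $Y+B$ almost surely avoids all the affine spaces $P(A\mathbb R^n+B)$. ∎

For instance, $k<n$ is the exact condition for clouds in $\mathbb R^3$ whenever $4\mid n$. For general $n$, the next result shows that at most $d$ further dimensions could be gained, even if the competitor belongs to the model. Its proof is given in Appendix C.

**Proposition 5.2.** *For every smooth submanifold $\mathcal M\subset\mathbb R^{n\times d}$ of dimension $k\ge n+d$, there are distinct meta-measures on $e(\mathcal M)$ with DSW distance zero.*

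### 5.2 Genericity and Length

The following example is a planar form of the handedness ambiguity in random tomography (Panaretos, 2009). Let $R_\phi$ rotate the first two coordinates by $\phi$, let $b_1,b_2$ be the first two unit vectors, and set
$$\mu^\pm_\phi:=\tfrac12\bigl(\delta_{R_\phi b_1}+\delta_{\pm2R_\phi b_2}\bigr).$$
If $(\theta_1,\theta_2)=\rho(\cos\alpha,\sin\alpha)$, the projected points are $\rho\cos(\alpha-\phi)$ and $\pm2\rho\sin(\alpha-\phi)$. Thus $\boldsymbol\pi_\theta\mu^+_\phi=\boldsymbol\pi_\theta\mu^-_{2\alpha-\phi}$. For uniform $\phi$, the laws of $\mu_\phi^+$ and $\mu_\phi^-$ therefore have the same slices, although they live on disjoint closed curves of finite length.

Consequently, "almost every" cannot be replaced by "every" in Theorem 4.2(1), and $\mathcal H^1(K)=0$ cannot be weakened to $\mathcal H^1(K)<\infty$ in Theorem 4.2(2). The example also rules out the extension to all compactly based meta-measures expected by Piening & Beinert (2025, App. B.1).

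### 5.3 Moment Conditions

Determinacy cannot be dropped from Theorem 4.2(2). We use Fourier supports in cones, a standard device for projection problems (see Bélisle et al., 1997). Choose nonzero real Schwartz functions $h_1,h_2$ whose Fourier transforms are supported in $\{|\omega_1|>|\omega_2|\}$ and $\{|\omega_2|>|\omega_1|\}$, respectively. Both have integral zero. Scale them so that $f=|h_1|+|h_2|$ has integral one, and let $\mu_{s,t}$ have density $f+sh_1+th_2$ for $s,t=\pm1$.

On each line through the origin, one of the two transforms vanishes. Hence $\boldsymbol\pi_\theta\mu_{s,t}$ is independent of $s$ or of $t$. The distinct meta-measures $\frac12(\delta_{\mu_{1,1}}+\delta_{\mu_{-1,-1}})$ and $\frac12(\delta_{\mu_{1,-1}}+\delta_{\mu_{-1,1}})$ thus have the same slices.

The moment condition in Theorem 4.1(2) is needed as well. For $\mu_j=(1-\frac1j)\delta_0+\frac1j\delta_{\sqrt j\,b_1}$, the functions $Q_{\boldsymbol\pi_\theta\mu_j}$ have norm at most one and vanish outside intervals of length $1/j$. They tend weakly to zero, so $\mathbf{DSW}(\delta_{\mu_j},\delta_{\delta_0})\to0$ by dominated convergence. However, $\mathbf W(\delta_{\mu_j},\delta_{\delta_0})=1$.

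## 6 Conclusion

DSW is not a metric on all meta-measures, but it identifies every law produced by a typical point cloud generator with fewer latent dimensions than points. Among laws of $n$-point clouds, DSW convergence to such a target is the same as WoW convergence.

For applications, it would be useful to treat last layers that share weights between points, and to know whether training can drive the weights into the exceptional null set. On the theoretical side, the range $n\le k<n+d$ remains open when $2^{d-1}\nmid n$, as does the best exponent in Theorem 4.3.

## Appendix A. Thin Sets

We prove Theorem 4.2 through a series of smaller statements.

### A.1 Ranges of Generators

Let $k<n$ and $r:=nd+1$. The set $Z:=\bigcup_i\Phi_i(U_i)$ is $\sigma$-compact and contains the range of $\Phi$. We begin with the linear algebra.

**Lemma A.1.** *Let $u_1,\dots,u_r\in\mathbb R^m$ be pairwise distinct, let $\theta_j\in\mathbb S^{d-1}$, and let $v_j\in\mathbb R^n\setminus\{0\}$. Then there is $\dot A\in\mathcal L$ for which no $\dot Y\in\mathbb R^{n\times d}$ solves*
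$$v_j^\top(\dot Au_j)\theta_j=v_j^\top\dot Y\theta_j,\qquad j=1,\dots,r.\tag{5}$$

*Proof.* Suppose that (5) is solvable for every $\dot A$. Consider the subspace
$$E:=\bigl\{(v_j^\top H\theta_j)_{j=1}^r\bigm|H\in\mathbb R^{n\times d}\bigr\}\subset\mathbb R^r.$$
Choose a linear functional $\ell$ on $\mathbb R^m$ with pairwise distinct values $\ell(u_j)$. Taking $\dot Au=\ell(u)H$ in (5) shows that $E$ is invariant under $\Delta:=\operatorname{diag}(\ell(u_1),\dots,\ell(u_r))$.

By Lagrange interpolation, the projection onto each coordinate axis is a polynomial in $\Delta$, and so it preserves $E$. The choice $H=v_j\theta_j^\top$ gives an element of $E$ with nonzero $j$th coordinate. Hence $E$ contains all coordinate axes. This contradicts $\dim E\le nd<r$. ∎

We call $(A,\theta_1,\dots,\theta_r)$ *exceptional* if there are $Y\in\mathbb R^{n\times d}$ and pairwise distinct $u_1,\dots,u_r\in Z$ with $(Au_j)\theta_j=Y\theta_j$ for all $j$. The exceptional tuples form the projection of a $\sigma$-compact set, and hence a Borel set.

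**Lemma A.2.** *For fixed $\theta_1,\dots,\theta_r$, the set of $A$ for which $(A,\theta_1,\dots,\theta_r)$ is exceptional is null.*

*Proof.* By countability, we may fix indices $i_1,\dots,i_r$ and only consider $u_j=\Phi_{i_j}(z_j)$ with $z_j\in U_{i_j}$. Let $\Omega$ be the open set of all $\omega=(A,Y,z_1,\dots,z_r)$ for which these $u_j$ are pairwise distinct. Define the smooth map
$$\Gamma\colon\Omega\to\mathbb R^{nr},\qquad\Gamma(\omega):=\bigl((Au_j-Y)\theta_j\bigr)_{j=1}^r.$$
A vector $(\dot A,\dot Y,\dot z_1,\dots,\dot z_r)$ lies in $\ker D\Gamma(\omega)$ if and only if
$$(\dot Au_j)\theta_j+\bigl(A\,D\Phi_{i_j}(z_j)\dot z_j\bigr)\theta_j=\dot Y\theta_j,\qquad j=1,\dots,r.$$
As $\dot z_j$ varies, the second term ranges over a subspace of $\mathbb R^n$ of dimension at most $k<n$. Choose $v_j\ne0$ orthogonal to this subspace. Then every kernel element satisfies (5). By Lemma A.1, the projection of $\ker D\Gamma(\omega)$ to $\mathcal L$ is not onto.

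For $I\subset\{1,\dots,nr\}$, let $\Gamma_I$ consist of the corresponding components of $\Gamma$. The set
$$\mathcal M_I:=\{\omega\in\Omega\mid\Gamma_I(\omega)=0,\ \operatorname{rank}D\Gamma_I(\omega)=|I|\}$$
is a smooth manifold with tangent spaces $\ker D\Gamma_I(\omega)$. Given a zero $\omega$ of $\Gamma$, let $I$ index a maximal independent set of rows of $D\Gamma(\omega)$. Then $\omega\in\mathcal M_I$, and the tangent space at $\omega$ is $\ker D\Gamma(\omega)$. Thus $A$ is a critical value of the projection $\mathcal M_I\to\mathcal L$. By Sard's theorem, the critical values of these finitely many $C^\infty$ maps form a null set. ∎

This yields thinness for labelled clouds.

**Lemma A.3.** *For almost every $A$, the set*
$$T_A(Y):=\{\theta\in\mathbb S^{d-1}\mid (Au-Y)\theta=0\text{ for some }u\in Z\text{ with }Au\ne Y\}$$
*is null for all $Y\in\mathbb R^{n\times d}$.*

*Proof.* By Lemma A.2 and Fubini's theorem, for almost every $A$ the set $\mathcal E\subset(\mathbb S^{d-1})^r$ of direction tuples that are exceptional with $A$ is null. Fix such an $A$. Suppose that the $\sigma$-compact set $T_A(Y)$ has positive measure for some $Y$.

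We successively choose $\theta_j\in T_A(Y)$, each with a witness $u_j$, subject to two conditions:

- The section of $\mathcal E$ at $(\theta_1,\dots,\theta_j)$ is null. For $j=r$, this means $(\theta_1,\dots,\theta_r)\notin\mathcal E$.
- We have $\theta_j\notin\ker(Au_i-Y)$ for all $i<j$.

The first condition excludes a null set of $\theta_j$ by Fubini's theorem. The second excludes finitely many proper subspaces. Hence the choice is possible. The second condition forces $u_j\ne u_i$ for $i<j$, so $(\theta_1,\dots,\theta_r)\in\mathcal E$. This contradicts the first condition. ∎

It remains to remove the labels and to admit arbitrary competitors. This proves Theorem 4.2(1).

**Proposition A.4.** *For $A$ as in Lemma A.3 and every $B$, the $\sigma$-compact set $K=e(AZ+B)$ is thin.*

*Proof.* Suppose that $T:=T(\nu,K)$ is not null. For $\theta\in T$, we have $\boldsymbol\pi_\theta\nu\in\mathcal P^n_{\mathrm e}(\mathbb R)$. Since $T$ contains a basis of $\mathbb R^d$, the measure $\nu$ is supported on at most $n^d$ points. The set $T$ also contains a direction whose projection is injective on these points. Thus all weights of $\nu$ are multiples of $1/n$, and $\nu=e(Y)$ for some $Y$.

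Let $\theta\in T$, with witness $e(Au+B)\ne\nu$. Some permutation matrix $P$ satisfies $(Au+B)\theta=PY\theta$, and necessarily $Au+B\ne PY$. Therefore $T\subset\bigcup_PT_A(PY-B)$. This union is null, a contradiction. ∎

### A.2 Criteria without Genericity

For a single measure, Cuesta-Albertos et al. (2007) place the ambiguous directions in the zero set of a moment polynomial. We control an uncountable union of such zero sets, which proves Theorem 4.2(2).

**Proposition A.5.** *A set $K$ of moment determinate measures with $\mathcal H^1(K)=0$ is thin.*

*Proof.* Fix $\nu$ and set $T:=T(\nu,K)$. If $T$ does not span $\mathbb R^d$, it is null. Otherwise, $\nu$ has all moments along a basis, and hence all moments. For $p\ge1$ and $\mu\in K$, define
$$q_{p,\mu}(w):=\int\langle w,x\rangle^p\,\mathrm d(\mu-\nu)(x).$$
This is an element of the space $\Pi_p$ of polynomials on $\mathbb R^d$ of degree at most $p$. For $\|w\|\le1$, we have
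$$|\langle w,x\rangle^p-\langle w,y\rangle^p|\le p\,\|x-y\|\,(\|x\|^{p-1}+\|y\|^{p-1}).$$
By the Cauchy–Schwarz inequality, $\mu\mapsto q_{p,\mu}$ is Lipschitz on each set $\{\mu\in K\mid\int\|x\|^{2p-2}\mathrm d\mu\le R\}$, $R\in\mathbb N$. These sets cover $K$. Consequently,
$$\mathcal Q_p:=\{\partial^\alpha q_{p,\mu}\mid\mu\in K,\ |\alpha|\le p\}$$
is $\mathcal H^1$-null in $\Pi_p$.

Let $w=t\theta$ with $t>0$ and $\theta\in T$, and let $\mu\neq\nu$ be a witness. By determinacy, some $q_{p,\mu}$ is not the zero polynomial, while $q_{p,\mu}(w)=0$. Take a derivative of least order that does not vanish at $w$, and remove one differentiation. This gives $q\in\mathcal Q_p$ with
$$q(w)=0,\qquad\nabla q(w)\ne0.\tag{6}$$

By the implicit function theorem, the pairs $(q,w)\in\Pi_p\times\mathbb R^d$ satisfying (6) are covered by countably many graphs $w_i=h(q,w')$. Here $w'$ collects the other coordinates, and $h$ is Lipschitz on the product of a ball in $\Pi_p$ and a bounded cube.

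Fix one graph and $\varepsilon>0$. Cover the part of $\mathcal Q_p$ in its ball by smaller balls with centers $q_l$ in that part and radii $\rho_l$ satisfying $\sum_l\rho_l<\varepsilon$. The corresponding points $w$ lie in the slabs
$$|w_i-h(q_l,w')|\le\operatorname{Lip}(h)\,\rho_l,$$
whose total volume is $O(\varepsilon)$. Letting $\varepsilon\to0$ and taking the union over all graphs and all $p$, we see that the cone over $T$ is Lebesgue null. Hence $T$ is null. ∎

The last part of Theorem 4.2 is elementary.

**Proposition A.6.** *For countable $D\subset\mathbb R^d$, the set $K=\{\mu\mid\mu(D)=1\}$ is thin.*

*Proof.* Fix $\nu$. For $x\notin D$, the set of $\theta$ with $\pi_\theta(x)\in\pi_\theta(D)$ is null. By Fubini's theorem, $\nu\bigl(\pi_\theta^{-1}(\pi_\theta D)\setminus D\bigr)=0$ for almost every $\theta$. Moreover, $\pi_\theta$ is injective on $D$ for almost every $\theta$. For a direction with both properties, $\boldsymbol\pi_\theta\nu=\boldsymbol\pi_\theta\mu$ with $\mu\in K$ implies first $\nu(D)=1$ and then $\nu=\mu$. ∎

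## Appendix B. Double-Sliced Wasserstein Distance

### B.1 Metric Properties

**Lemma B.1.** *For every compact thin set $K$ and every $\boldsymbol\nu\in\mathbb M$,*
$$\boldsymbol\nu(K)=\int\boldsymbol\nu^\theta(\boldsymbol\pi_\theta K)\,\mathrm d\sigma(\theta).$$

*Proof.* By (2) and compactness, the set $\{(\theta,\nu)\mid\boldsymbol\pi_\theta\nu\in\boldsymbol\pi_\theta K\}$ is closed. Its section at $\nu\in K$ is the whole sphere. Its section at $\nu\notin K$ is the null set $T(\nu,K)$. Computing its $\sigma\otimes\boldsymbol\nu$-measure in both orders gives the formula. ∎

*Proof of Theorem 4.1(1).* Let $K_0$ be a thin Borel set with $\boldsymbol\mu(K_0)=1$, and let $\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)=0$. By (3) and Lemma B.1, the two meta-measures agree on all compact subsets of $K_0$. By inner regularity, they agree on all Borel subsets of $K_0$. In particular, $\boldsymbol\nu(K_0)=1$, and so $\boldsymbol\nu=\boldsymbol\mu$. The converse is trivial. ∎

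### B.2 Relationships between the Distances

We first prove convergence in a weaker topology. The inclusion of $(\mathcal P_2(\mathbb R^d),\mathrm W)$ into $(\mathcal P_1(\mathbb R^d),\mathrm W_1)$ is a continuous injection of Polish spaces. It is therefore a Borel isomorphism onto a Borel set, and we may regard meta-measures as measures on $\mathcal P_1(\mathbb R^d)$.

**Lemma B.2.** *Let $\boldsymbol\mu$ be thin, $\mathbf{DSW}(\boldsymbol\mu_j,\boldsymbol\mu)\to0$, and $\sup_j\mathbf M(\boldsymbol\mu_j)<\infty$. Then there are random measures $\mu_j\sim\boldsymbol\mu_j$ and $\mu\sim\boldsymbol\mu$ on one probability space with $\mathrm W_1(\mu_j,\mu)\to0$ almost surely.*

*Proof.* For $\boldsymbol\nu\in\mathbb M$, set $D_{\boldsymbol\nu}(\theta,g):=\mathrm W(F_{\theta,g,\sharp}\boldsymbol\nu,F_{\theta,g,\sharp}\boldsymbol\mu)$. From (2), we obtain
$$|D_{\boldsymbol\nu}(\theta,g)-D_{\boldsymbol\nu}(\theta',g')|\le\bigl(\mathbf M(\boldsymbol\nu)^{1/2}+\mathbf M(\boldsymbol\mu)^{1/2}\bigr)\bigl(\|\theta-\theta'\|\,\|g\|+\|g-g'\|\bigr).\tag{7}$$
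Thus the functions $D_{\boldsymbol\mu_j}$ are equicontinuous at each point. They tend to zero in $L_2(\sigma\otimes\xi)$, and $\sigma\otimes\xi$ has full support. Hence they tend to zero everywhere.

On $\mathcal P_1(\mathbb R^d)$, the function $M$ is lower semicontinuous with compact sublevel sets. By Markov's inequality, $(\boldsymbol\mu_j)$ is tight there. Every weak limit point $\boldsymbol\nu$ satisfies $\mathbf M(\boldsymbol\nu)<\infty$ and so belongs to $\mathbb M$.

For bounded $g$, the map $F_{\theta,g}$ is $\|g\|_\infty$-Lipschitz with respect to $\mathrm W_1$. Passing to the limit gives $F_{\theta,g,\sharp}\boldsymbol\nu=F_{\theta,g,\sharp}\boldsymbol\mu$. By (7) and density, $D_{\boldsymbol\nu}$ vanishes identically, and Theorem 4.1(1) gives $\boldsymbol\nu=\boldsymbol\mu$. Therefore $\boldsymbol\mu_j\to\boldsymbol\mu$ weakly on $\mathcal P_1(\mathbb R^d)$. Skorokhod's representation theorem finishes the proof. ∎

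*Proof of Theorem 4.1(2).* The implications from left to right follow from (4), the triangle inequality, and the identity $\mathbf{SW}^2(\boldsymbol\nu,\delta_{\delta_0})=\mathbf M(\boldsymbol\nu)/d$.

Now assume the last condition, and take $\mu_j,\mu$ from Lemma B.2. By lower semicontinuity and dominated convergence, $\mathbb E(M(\mu)-M(\mu_j))_+\to0$. Since the means converge, $M(\mu_j)\to M(\mu)$ in $L_1$. Every subsequence has a further subsequence along which this convergence is almost sure.

Weak convergence together with convergence of second moments is equivalent to convergence in $\mathrm W$ (Villani, 2009, Thm. 6.9). Hence $\mathrm W(\mu_j,\mu)\to0$ in probability. The variables $\mathrm W^2(\mu_j,\mu)\le2M(\mu_j)+2M(\mu)$ are uniformly integrable, so
$$\mathbf W^2(\boldsymbol\mu_j,\boldsymbol\mu)\le\mathbb E\,\mathrm W^2(\mu_j,\mu)\to0.\tag{8}$$
∎

*Proof of Theorem 4.1(3).* Let $\mathbf{DSW}(\boldsymbol\mu_j,\boldsymbol\mu)\to0$. In the compact case, Lemma B.2 applies directly. The set $\mathcal P(\mathcal X)$ is $\mathrm W_1$-closed, and $\mathrm W^2\le\operatorname{diam}(\mathcal X)\,\mathrm W_1$ on it. Bounded convergence gives (8).

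In the second case, set $\Psi(\nu):=\iint F_{\theta,g}(\nu)^2\,\mathrm d\xi\,\mathrm d\sigma$. This function is $\mathrm W$-continuous. As $\xi$ is positive, the form $f\mapsto\int\langle f,g\rangle^2\,\mathrm d\xi(g)$ is positive definite on the finite-dimensional space $\mathcal S_n$. Hence $\Psi\ge cM$ on $\mathcal P_{\mathrm e}^n(\mathbb R^d)$ for some $c>0$. Moreover,
$$\int\Psi\,\mathrm d\boldsymbol\mu_j=\mathbf{DSW}^2(\boldsymbol\mu_j,\delta_{\delta_0})\to\mathbf{DSW}^2(\boldsymbol\mu,\delta_{\delta_0})=\int\Psi\,\mathrm d\boldsymbol\mu.$$
Thus the moments are bounded, and Lemma B.2 applies.

The set $\mathcal P_{\mathrm e}^n(\mathbb R^d)$ is $\mathrm W_1$-closed, and $\mathrm W\le\sqrt n\,\mathrm W_1$ on it. So $\mathrm W(\mu_j,\mu)\to0$ and $\Psi(\mu_j)\to\Psi(\mu)$ almost surely. By Scheffé's lemma, the latter convergence also holds in $L_1$. The variables $M(\mu_j)\le\Psi(\mu_j)/c$ are therefore uniformly integrable, and (8) follows. ∎

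### B.3 Stability

Let $\Phi$ be piecewise affine, with $U_i=\mathbb R^k$. Take $A$ as in Lemma A.3 and $K=e(AZ+B)$. We first show that every cloud has a direction that retains its distance to all elements of $K$, up to a constant.

**Lemma B.3.** *There are $c>0$, nonempty open sets $O_1,\dots,O_S\subset\mathbb S^{d-1}$, and a cover $\mathcal P_{\mathrm e}^n(\mathbb R^d)=N_1\cup\dots\cup N_S$ such that*
$$\mathrm W(\boldsymbol\pi_\theta\mu,\boldsymbol\pi_\theta\nu)\ge c\,\mathrm W(\mu,\nu)\qquad\text{for all }\mu\in K,\ \nu\in N_j,\ \theta\in O_j.\tag{9}$$

*Proof.* The set $\mathcal V:=\bigcup_PP(AZ+B)$ is a finite union of affine spaces $X_a+L_a$ with $\dim L_a\le k$. Let $\mathcal C$ be the compact set of tuples $\mathbf H=(H_a)_a$ of unit matrices $H_a\perp L_a$. Define the continuous function
$$s(\mathbf H,\theta):=\min_a\,\min\{\|X\theta\|\mid X\in L_a+\mathbb RH_a,\ \|X\|=1\}.$$
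Every nonzero element of $L_a+\mathbb RH_a$ is a multiple of some $X-Y\neq0$ with $X\in X_a+L_a$ and $Y\in\{X_a,X_a+H_a\}$. For fixed $\mathbf H$, the zeros of $s(\mathbf H,\cdot)$ therefore lie in finitely many sets $T_A(P^{-1}Y-B)$, which are null. In particular, $s(\mathbf H,\theta)>0$ for some $\theta$.

By compactness, there are $c>0$ and nonempty open sets $O_1,\dots,O_S$ such that every $\mathbf H$ has an index $j$ with $s(\mathbf H,\cdot)\ge c$ on $O_j$.

Given $\nu=e(Y)$, choose $\mathbf H$ with $Y-X_a\in L_a+\mathbb RH_a$ for all $a$, and put $\nu$ into $N_j$ for the corresponding index. Then $\|(X-Y)\theta\|\ge c\|X-Y\|$ for all $X\in\mathcal V$ and $\theta\in O_j$. Since $\mathcal V$ is permutation invariant, (1) gives (9). ∎

**Proposition B.4.** *There is $C<\infty$ such that all $\boldsymbol\mu,\boldsymbol\nu\in\mathcal P_2(\mathcal P_{\mathrm e}^n(\mathbb R^d))$ with $\boldsymbol\mu(K)=1$ satisfy*
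$$\mathbf W_1(\boldsymbol\mu,\boldsymbol\nu)\le C\int\mathbf W_1(\boldsymbol\mu^\theta,\boldsymbol\nu^\theta)\,\mathrm d\sigma(\theta).$$

*Proof.* Fix $\theta_j\in O_j$ and a 1-Lipschitz function $f_0$ on $\mathcal P_{\mathrm e}^n(\mathbb R^d)$. Set $K_j:=K\cap(N_1\cup\dots\cup N_j)$, with $K_0=\emptyset$. We inductively construct Lipschitz functions $f_j$ that vanish on $K_j$.

Given $f_{j-1}$, all $\mu,\mu'\in K_j$ satisfy
$$|f_{j-1}(\mu)-f_{j-1}(\mu')|\le c^{-1}\operatorname{Lip}(f_{j-1})\,\mathrm W(\boldsymbol\pi_{\theta_j}\mu,\boldsymbol\pi_{\theta_j}\mu').$$
Indeed, this follows from (9) if one of the two measures lies in $N_j$. Otherwise, both lie in $K_{j-1}$, and the left side is zero. By McShane's extension theorem, there is a function $h_j$ on $\mathcal P_2(\mathbb R)$ with $\operatorname{Lip}(h_j)\le c^{-1}\operatorname{Lip}(f_{j-1})$ and $h_j\circ\boldsymbol\pi_{\theta_j}=f_{j-1}$ on $K_j$. Set $f_j:=f_{j-1}-h_j\circ\boldsymbol\pi_{\theta_j}$. Then $\operatorname{Lip}(f_j)\le(1+1/c)^j$.

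Let $\Lambda:=c^{-1}(1+1/c)^S$. We have obtained
$$f_0=\sum_{j=1}^Sh_j\circ\boldsymbol\pi_{\theta_j}+f_S,\qquad\operatorname{Lip}(h_j)\le\Lambda,\qquad f_S|_K=0.$$
Since every cloud $\nu$ lies in some $N_j$, inequality (9) also gives
$$|f_S(\nu)|\le\operatorname{Lip}(f_S)\operatorname{dist}(\nu,K)\le\Lambda\sum_{j=1}^S\operatorname{dist}(\boldsymbol\pi_{\theta_j}\nu,\boldsymbol\pi_{\theta_j}K).$$
The function $\operatorname{dist}(\cdot,\boldsymbol\pi_{\theta_j}K)$ is 1-Lipschitz and vanishes $\boldsymbol\mu^{\theta_j}$-almost everywhere. We integrate the decomposition of $f_0$ against $\boldsymbol\mu-\boldsymbol\nu$ and take the supremum over $f_0$. By Kantorovich–Rubinstein duality,
$$\mathbf W_1(\boldsymbol\mu,\boldsymbol\nu)\le2\Lambda\sum_{j=1}^S\mathbf W_1(\boldsymbol\mu^{\theta_j},\boldsymbol\nu^{\theta_j}).$$
Averaging over $\theta_j\in O_j$ proves the claim with $C=2\Lambda\sum_j\sigma(O_j)^{-1}$. ∎

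*Proof of Theorem 4.3.* The first bound follows from Proposition B.4, $\mathbf W_1\le\mathbf W$, and the Cauchy–Schwarz inequality.

For the second, we use a result of Bonnotte (2013, §5.1): probability measures $\alpha,\beta$ in a ball of radius $R$ in $\mathbb R^n$ satisfy
$$\mathrm W_1(\alpha,\beta)\le C_{n,R}\Bigl(\int_{\mathbb S^{n-1}}\mathrm W_1(\pi_{v,\sharp}\alpha,\pi_{v,\sharp}\beta)\,\mathrm dv\Bigr)^{1/(n+1)}.$$
The quantile map identifies $\boldsymbol\mu^\theta$ and $\boldsymbol\nu^\theta$ with measures $\alpha,\beta$ in a fixed ball of $\mathcal S_n\cong\mathbb R^n$. The orthogonal projection of $\xi$ onto $\mathcal S_n$ is a Gaussian with full support, so its density is bounded below on the unit ball. By polar coordinates and the Cauchy–Schwarz inequality, the spherical integral above is at most a constant times $\mathbf{SQW}(\boldsymbol\mu^\theta,\boldsymbol\nu^\theta)$. Proposition B.4 and Jensen's inequality now give
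$$\mathbf W^2(\boldsymbol\mu,\boldsymbol\nu)\le\operatorname{diam}(\mathcal X)\,\mathbf W_1(\boldsymbol\mu,\boldsymbol\nu)\le C''\,\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)^{1/(n+1)}.$$
∎

## Appendix C. Families of Large Dimension

We count Taylor coefficients, as in Hilbert's classical argument that superpositions of analytic functions of fewer variables cannot represent all analytic functions.

*Proof of Proposition 5.2.* Choose $X_0\in\mathcal M$ with the largest number of distinct rows. For $X\in\mathcal M$ near $X_0$, rows that are distinct in $X_0$ stay apart. By maximality, rows that are equal in $X_0$ stay equal. The $i$th row of $X$ is then the only atom of $e(X)$ near the $i$th row of $X_0$. Hence there is a smooth local parametrization $\gamma\colon U\to\mathcal M$, with $U\subset\mathbb R^k$ open, such that $e\circ\gamma$ is injective.

Let $\mathcal R_J$ be the span of the polynomials $X\mapsto(v^\top X\theta)^j$ with $0\le j\le J$, $v\in\mathbb R^n$ and $\theta\in\mathbb R^d$. Each of them is homogeneous of degree $j$ in both $v$ and $\theta$. Expanding in monomials of $(v,\theta)$ gives
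$$\dim\mathcal R_J\le\sum_{j=0}^J(j+1)^{n-1}(j+1)^{d-1}\le(J+1)^{n+d-1}.$$
Since $k\ge n+d$, we can fix $J$ with $\dim\mathcal R_J<\binom{J+k}{k}$.

For a basis $(p_i)$ of $\mathcal R_J$, the matrix $\bigl(\partial^\alpha(p_i\circ\gamma)(z)\bigr)_{i,\,|\alpha|\le J}$ has more columns than rows. Its rank is constant on the open set where it is maximal. After shrinking $U$, it therefore has a smooth, nowhere vanishing kernel vector $(c_\alpha(z))_\alpha$. The nonzero differential operator $L:=\sum_\alpha c_\alpha\partial^\alpha$ annihilates $p\circ\gamma$ for all $p\in\mathcal R_J$.

It also annihilates $z\mapsto f(v^\top\gamma(z)\theta)$ for every smooth $f\colon\mathbb R\to\mathbb R$. Indeed, at a given point we may replace $f$ by its Taylor polynomial of degree $J$.

Choose $\varphi\in C_c^\infty(U)$ such that $w:=L^*\varphi\ne0$, where $L^*$ is the formal adjoint. Integration by parts gives
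$$\int_Uf(v^\top\gamma(z)\theta)\,w(z)\,\mathrm dz=0\qquad\text{for all }f,v,\theta.$$
The choice $f=1$ shows that, after scaling, the positive and negative parts $w_\pm$ are probability densities. The choices $f=\cos$ and $f=\sin$ show that $\gamma(z)\theta$ has the same characteristic function under both densities. Thus the push-forwards of $w_\pm\,\mathrm dz$ under $e\circ\gamma$ have the same slices. They are compactly supported, and they are distinct because $e\circ\gamma$ is injective. ∎
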